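# Optimal Additive Noise for Pointwise Maximal Leakage under Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace and Gaussian noise have recently been calibrated to satisfy pointwise maximal leakage (PML) guarantees over an $\ell_1$-ball of data distributions. In this work, we ask which noise distribution is optimal for $\varepsilon$-PML over such a ball. If the ball contains all distributions, the constraint is local differential privacy, and staircase noise outperforms Laplace noise. We show that any smaller ball around a density on a bounded interval changes this: for all sufficiently small $\varepsilon$, an asymmetric Laplace distribution is *exactly* optimal, simultaneously for all convex costs. For general reference distributions, this behavior is characterized by Cramér's non-lattice condition. For a ball of radius $\beta$ around the uniform density, Laplace noise is optimal whenever $\beta e^\varepsilon\le 1/2$ and suboptimal whenever $\beta e^\varepsilon>2$. Further, we determine the order of the minimum variance at low privacy. Finally, for equally spaced finite alphabets, we show that asymmetric geometric noise is optimal throughout the first privacy region.

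## I. Introduction

A common way to release a sensitive number $X$ is to publish $Y=X+Z$, where $Z$ is independent noise. The usual choice for $Z$ is the Laplace distribution [2]. Under local differential privacy (LDP), this choice is suboptimal: the variance is minimized by a piecewise constant *staircase* density [3], [4].

*Pointwise maximal leakage* (PML) [5], [6] measures privacy relative to the distribution of the data. Imposing $\varepsilon$-PML for every distribution gives back $\varepsilon$-LDP [7]. Grosse, Saeidian, Oechtering and Skoglund [1] study the intermediate case, in which the distribution lies within $\ell_1$-distance $\beta$ of an estimate. They calibrate Laplace and Gaussian noise to this ball for binary data and report large utility gains over LDP.

In that approach, knowledge about the data changes the scale of the noise, while its shape is fixed in advance. We ask how the *optimal shape* depends on this knowledge. One might expect a staircase whose steps gradually flatten as the ball shrinks. We find instead that the steps can disappear entirely, leaving Laplace noise as the exact optimum over a whole region of parameters $(\varepsilon,\beta)$.

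### A. Overview of Contributions and Outline

We optimize over all integrable noise distributions, with no assumption of symmetry, monotonicity or absolute continuity. The main results are the following.

- We reduce the optimality of Laplace noise for all convex costs to the nonnegativity of the solutions of two renewal equations (Section III).
- At high privacy, we show that Laplace noise is optimal if and only if the two extreme distributions of the ball satisfy Cramér's condition. The condition holds for every reference density and every $\beta<2$ (Section IV-A).
- For the uniform reference density and every $\varepsilon$, we locate the loss of optimality between $\beta e^\varepsilon=1/2$ and $\beta e^\varepsilon=2$ (Section IV-B).
- For densities bounded above and below and $\varepsilon\ge1$, we show that the minimum variance has order $e^{-2\varepsilon}(1+\beta e^\varepsilon)^{4/3}$ (Section IV-C).
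- For equally spaced finite alphabets, we identify the optimal noise in the first privacy region (Section V).

Section VI discusses related work, and Section VII concludes. The proofs are in the Appendices.

## II. Preliminaries and Notation

The reference distribution $P$ has compact support $\mathcal X$, normalized so that $\min\mathcal X=0$ and $\max\mathcal X=1$. We fix $\varepsilon>0$ and $\beta\in[0,2)$, and write
$$\tau=\beta/2,\qquad \kappa=\tau e^\varepsilon .$$
The ball $\mathcal B$ consists of all distributions $Q$ on $\mathcal X$ with $\|Q-P\|_1\le\beta$. Equivalently, $|Q(A)-P(A)|\le\tau$ for all $A$.

A subscript $Q$ on an expectation means $X\sim Q$. Functions defined on $[0,\infty)$ are extended by zero, $*$ is convolution, and a hat denotes the Laplace transform.

### A. PML for Sets of Distributions

A mechanism satisfies $\varepsilon$-PML with respect to $Q$ if $D_\infty(P_{X|Y=y}\|Q)\le\varepsilon$ for almost every $y$ [5], [6]. This is equivalent to $P_{XY}\le e^\varepsilon\, Q\otimes P_Y$.

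**Definition 1 (Admissible noise).** A noise $Z$, independent of $X$, is *admissible* if
$$\mathbb E\,g(x+Z)\le e^\varepsilon\,\mathbb E_Q\,g(X+Z)\tag{1}$$
for all $x\in\mathcal X$, all $Q\in\mathcal B$ and all measurable $g\ge0$.

This says exactly that the local leakage capacity [1, Def. 5] over the full-support members of $\mathcal B$ is at most $\varepsilon$. Indeed, it suffices to test bounded continuous $g$. For these, (1) extends from $Q$-almost every $x$ to every $x$, and from $(1-\eta)Q+\eta P$ to $Q$ as $\eta\to0$.

**Definition 2 (Universal optimality).** An integrable admissible noise $Z^*$ is *universally optimal* if
$$\mathbb E L(Z^*-\mathbb EZ^*)\le \mathbb E L(Z-\mathbb EZ)$$
for every convex $L:\mathbb R\to\mathbb R$ and every integrable admissible $Z$.

Admissibility is invariant under shifts. Hence, to minimize any convex cost, it suffices to consider shifts of $Z^*$.

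### B. Calibrated Laplace Noise

Define the *edge variables* $D_-,D_+\in[0,1]$ by
$$\mathbb P[D_-\le t]=(P[X\le t]-\tau)_+,\qquad \mathbb P[D_+\le t]=(P[1-X\le t]-\tau)_+$$
for $t<1$. Thus the lowest $\tau$ of the mass of $X$, or of $1-X$, is moved to $1$. The laws of $D_-$ and $1-D_+$ belong to $\mathcal B$. Under every $Q\in\mathcal B$, the variables $X$ and $1-X$ are stochastically dominated by $D_-$ and $D_+$, respectively.

Taking $x=1$ and $x=0$ in (1), every admissible noise satisfies
$$\mathbb E\,g(Z)\le e^\varepsilon\,\mathbb E\,g(Z\mp D_\pm)\qquad\text{for all } g\ge0,\tag{2}$$
with $D_\pm$ independent of $Z$.

We assume $\mathbb P[D_\pm=0]<e^{-\varepsilon}$. This holds for all small $\varepsilon$, and for every $\varepsilon$ if $P$ has a density. There are then unique rates $\lambda_\pm\ge\varepsilon$ with
$$e^\varepsilon\,\mathbb E\,e^{-\lambda_\pm D_\pm}=1.\tag{3}$$

**Definition 3 (Calibrated Laplace noise).** The noise $\Lambda$ has density proportional to
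$$u(z)=e^{-\rho(z)},\qquad \rho(z)=\max\{\lambda_+z,\,-\lambda_-z\}.$$

Its variance is $\lambda_+^{-2}+\lambda_-^{-2}$. By (2), any admissible Laplace noise, symmetric or not, has rates at most $\lambda_\pm$, and so has at least this variance.

Call a continuous integrable $f\ge0$ *peaked* if it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. A peaked density is admissible provided that
$$f(\pm z)\le e^\varepsilon\,\mathbb E f(\pm(z+D_\pm))\qquad\text{for } z\ge0,\tag{4}$$
$$F_f(y):=e^\varepsilon\inf_{Q\in\mathcal B}\mathbb E_Qf(y-X)-f(0)\ge0\qquad\text{for } 0<y<1.\tag{5}$$
By stochastic domination, (4) covers the outputs $y\notin(0,1)$, and (5) covers the rest. At $z=0$, (4) says that $F_f(0),F_f(1)\ge0$.

The function $u$ satisfies (4) with equality. We say that the *interior condition* holds if $F_u>0$ on $(0,1)$. It implies that $\Lambda$ is admissible, and we verify it in each application.

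## III. A Renewal Criterion for Optimality

We drop the subscript $\pm$ when a statement applies to either sign. Let $K$ be $e^\varepsilon$ times the law of $D$, and let $U=\sum_{j\ge0}K^{*j}$. This measure is locally finite because $\hat K(s)<1$ for $s>\lambda$. Writing $U(t)=U([0,t])$, define
$$r(t)=U(t)-\lambda\int_0^tU(v)\,dv .$$
The function $r$ is right-continuous and solves the renewal equation
$$r(t)-e^\varepsilon\,\mathbb E\,r(t-D)=(1-\lambda t)\,\mathbf 1\{t\ge0\}.\tag{6}$$

We also use the kernel $k(t)=\int_{(t,1]}e^{-\lambda(x-t)}K(dx)$ for $t\ge0$. Direct integration and (3) give
$$\hat k(s)=\frac{1-\hat K(s)}{s-\lambda},\qquad \hat r(s)=\frac1{s^2\hat k(s)},\qquad (k*r)(t)=t.\tag{7}$$

**Theorem 1.** Suppose that the interior condition holds.

(a) $\Lambda$ is universally optimal if and only if $r_+\ge0$ and $r_-\ge0$.

(b) If $\hat K_+(s)=1$ or $\hat K_-(s)=1$ has a non-real solution with $\operatorname{Re}s>0$, then some admissible noise has strictly smaller variance than $\Lambda$.

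*Proof.* See Appendix A.

**Remark 1.** For LDP we have $D_\pm\equiv1$, and the solutions of $\hat K(s)=1$ are $s=\varepsilon+2\pi ij$, $j\in\mathbb Z$. The tail of a staircase density is $e^{-\varepsilon z}$ times a periodic function, so it is a superposition of the corresponding modes $e^{-sz}$. Knowledge about the data can move the non-real solutions out of the right half-plane. The oscillating modes then no longer decay.

## IV. Optimal Noise under $\ell_1$-Uncertainty

### A. The High-Privacy Regime

A random variable $D$ satisfies *Cramér's condition* if $\limsup_{|\omega|\to\infty}|\mathbb E e^{i\omega D}|<1$.

**Theorem 2.** Suppose that $\beta>0$ or $|\mathcal X|\ge3$. There is $\varepsilon_0=\varepsilon_0(P,\beta)>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$, the noise $\Lambda$ is admissible and the following hold.

(a) If $D_+$ and $D_-$ both satisfy Cramér's condition, then $\Lambda$ is universally optimal.

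(b) Otherwise, no Laplace noise minimizes the variance.

*Proof.* See Appendix B.

The excluded case of a known binary distribution is covered by Theorem 5.

If $P$ has a density, then $D_\pm$ has an absolutely continuous component of mass $1-\tau>0$. The Riemann–Lebesgue lemma therefore gives the following.

**Corollary 1.** For every reference density and every $\beta<2$, calibrated Laplace noise is universally optimal for all sufficiently small $\varepsilon$.

In contrast, at $\beta=2$ the staircase has strictly smaller variance for every $\varepsilon$ [3].

### B. Uniform Reference Distribution

For the uniform distribution on $[0,1]$, the two rates coincide, and (3) becomes
$$\frac{e^{-\lambda\tau}-e^{-\lambda}}{\lambda}+\tau e^{-\lambda}=e^{-\varepsilon}.$$
In this case we obtain explicit conditions at all privacy levels.

**Theorem 3.** Let $P$ be uniform on $[0,1]$. Then $\Lambda$ is admissible for all $\varepsilon>0$ and $\beta\in[0,2)$.

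(a) If $\beta e^\varepsilon\le1/2$, then $\Lambda$ is universally optimal. In particular, the minimum variance is $2/\lambda^2$.

(b) If $\beta e^\varepsilon>2$, then no Laplace noise minimizes the variance.

*Proof.* See Appendix C.

**Remark 2.** The value $\beta e^\varepsilon=2$ is also where the leakage sensitivity bound $-\log(1-\beta e^\varepsilon/2)$ of [1, Thm. 4] diverges. Theorem 3 shows that beyond this point, rescaling the noise designed for $P$ cannot be optimal.

**Example 1 (Known uniform distribution).** For $\beta=0$, Laplace noise is universally optimal at every privacy level. The minimum variance is asymptotic to $1/(2\varepsilon^2)$ as $\varepsilon\to0$, and to $2e^{-2\varepsilon}$ as $\varepsilon\to\infty$.

### C. The Cost of Uncertainty

The next result shows that the loss from using Laplace noise is unbounded when $\beta e^\varepsilon$ is large.

**Theorem 4.** Let $P$ have a density on $[0,1]$ with values in $[p_0,p_1]\subset(0,\infty)$. For all $\varepsilon\ge1$ and $\beta\in[0,2)$,
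$$\inf_{Z\text{ admissible}}\operatorname{Var}Z\;\asymp\;e^{-2\varepsilon}(1+\beta e^\varepsilon)^{4/3}.$$
If $\beta e^\varepsilon\ge e$, the variance of every admissible Laplace noise exceeds this infimum by a factor of at least $c\,(\beta e^\varepsilon)^{2/3}/\log^2(\beta e^\varepsilon)$. All constants depend only on $p_0$ and $p_1$.

*Proof.* See Appendix D.

Hence an $\ell_1$-accuracy of $\beta=O(e^{-\varepsilon})$ is necessary and sufficient to come within a constant factor of the variance for a known distribution.

## V. Optimal Noise for Finite Alphabets

The empirical distributions in [1] have finite support, so Cramér's condition fails for them. For equally spaced symbols, the optimum is obtained by restricting $u$ to a lattice.

Let $p_{\min}=\min_xP(x)$. Recall from [8] that the first privacy region of $Q$ is the range $\varepsilon<-\log(1-\min_xQ(x))$.

**Theorem 5.** Let $\mathcal X=\{0,\frac1{N-1},\dots,1\}$ and $\beta<2p_{\min}$. Suppose that $\varepsilon$ lies in the first privacy region of every $Q\in\mathcal B$, that is,
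$$0<\varepsilon<-\log(1-p_{\min}+\beta/2).$$
Then the noise $\Gamma$ with probability mass function proportional to $u$ on $\frac1{N-1}\mathbb Z$ is universally optimal.

*Proof.* See Appendix E.

**Example 2 (Binary data).** For $N=2$, the rates are given by
$$1-e^{-\lambda_-}=\frac{1-e^{-\varepsilon}}{P(1)+\tau},\qquad 1-e^{-\lambda_+}=\frac{1-e^{-\varepsilon}}{P(0)+\tau}.$$
After rescaling, the Laplace mechanism of [1, Sec. VI-A] uses the smaller of these rates on both sides. As $\varepsilon\to0$, the ratio of the optimal variance to the variance of that mechanism tends to
$$\frac12+\frac12\Big(\frac{p_{\min}+\tau}{1-p_{\min}+\tau}\Big)^2 .$$
For skewed data and a small ball, nearly half of the variance can therefore be removed.

## VI. Related Work

For differential privacy, optimal scalar noise was determined by Geng and Viswanath [3]; see also Soria-Comas and Domingo-Ferrer [4]. The upper bound in Theorem 4 uses their staircase with a reduced step width. Ghosh, Roughgarden and Sundararajan [9] proved the universal optimality of geometric noise for differentially private counts. Theorem 5 is a counterpart for the larger class of PML-admissible noises.

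The closest optimality result for Laplace noise is due to Koufogiannis, Han and Pappas [10]. They minimize the variance under Lipschitz privacy, a strengthening of differential privacy that excludes discontinuous densities by definition. Like them, we construct a dual certificate for an infinite linear program. Our constraint, however, is weaker than LDP, so staircases remain among the competitors.

For PML, Laplace and Gaussian noise are analyzed in [1], [11]–[13]. Optimal mechanisms for categorical data and sub-convex utilities are derived in [8], and contraction and estimation rates over sets of distributions in [14]. For maximal leakage, which averages over outcomes, Pääkkönen [15] shows that uniform noise is optimal under an absolute-moment budget. We are not aware of earlier work that determines the optimal noise distribution under PML.

Two steps in our proofs adapt classical arguments. Zero-free strips under Cramér's condition are used in renewal theory, for example by Stone [16]. Passing from mean residual life bounds to convex order is standard in reliability theory [17].

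## VII. Conclusion and Discussions

Knowledge about the data distribution determines the optimal shape of additive noise as well as its scale. For densities at high privacy, any nontrivial $\ell_1$-ball makes Laplace noise exactly optimal. For the uniform density, this remains true at every privacy level as long as the radius is at most $e^{-\varepsilon}/2$. For much larger radii, staircases with a step width adapted to the ball are order-optimal.

**Future work**: We have not determined the exact boundary within $1/2<\beta e^\varepsilon\le2$, or the exact optimal density beyond it. The constant $\varepsilon_0$ in Theorem 2 is not explicit. Our results concern scalar noise that is independent of the data, and data-dependent mechanisms such as quantizers can achieve smaller error.

## Appendix A: Proof of Theorem 1

*Sufficiency in (a).* Assume $r_\pm\ge0$, and let $Z$ be integrable and admissible. Since $1$ lies in the support of $D$, the kernel $k$ is bounded away from zero on $[0,1/2]$. Hence (7) gives $\int_{t-1/2}^tr\le Ct$ for $t\ge0$.

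For $a\in\mathbb R$ and $\eta>0$, the function
$$g(z)=\frac1\eta\int_0^\eta r_+(z-a+v)\,dv$$
is therefore nonnegative and grows at most linearly. Insert it into (2), where both sides are finite, and apply (6). Letting $\eta\to0$ by dominated convergence, and arguing symmetrically for the other sign, we obtain
$$\mathbb P[\pm Z\ge a]\le\lambda_\pm G_\pm(a),\qquad G_\pm(a):=\mathbb E(\pm Z-a)_+ .$$
Since $G_\pm'(a)=-\mathbb P[\pm Z\ge a]$ almost everywhere, it follows that
$$G_\pm(a)\ge e^{-\lambda_\pm a}G_\pm(0)\quad(a\ge0),\qquad \lambda_+G_+(0)+\lambda_-G_-(0)\ge1.\tag{8}$$
For $Z=\Lambda$, these are equalities.

Shift $Z$ so that $\mathbb EZ=\mathbb E\Lambda$. Then $G_+(0)-G_-(0)$ is the same for both noises. By (8), each $G_\pm(0)$, and then each $G_\pm(a)$ with $a\ge0$, is at least its value for $\Lambda$. Every convex function is an affine function plus a nonnegative mixture of the functions $(\pm z-a)_+$, $a\ge0$. Thus $\Lambda$ is universally optimal.

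*An improving perturbation.* Let $L$ be continuous with at most quadratic growth, and suppose that
$$\mathbb E[L(\Lambda)\mid\Lambda>0]=\mathbb E[L(\Lambda)\mid\Lambda<0]=V.$$
Put $\phi=U_+*\big((V-L)\mathbf 1_{[0,\infty)}\big)$. We claim that if $\phi<0$ on a set of positive measure, then some admissible $Z$ has $\mathbb EL(Z)<V$.

Choose a smooth $\psi\ge0$ with compact support in $(0,\infty)$ and $\int\psi\phi<0$. Define
$$h(z)=\int\psi(z+w)\,U_+(dw)\quad(z\ge0),\qquad h(z)=h(0)u(z)\quad(z<0).$$
On $[0,\infty)$, the function $h$ is $C^1$, has bounded support, and satisfies $h(z)-e^\varepsilon\mathbb Eh(z+D_+)=\psi(z)$. For small $\eta>0$, the function $f_1=u-\eta h$ is therefore peaked and satisfies (4). By Fubini's theorem,
$$\int(L-V)f_1=\eta\int_0^\infty(V-L)h=\eta\int\psi\phi<0 .$$

It remains to enforce (5). Let $f_2=f_1+\eta'e^{-\varepsilon|z|/2}$, with $\eta'>0$ small enough that $\int(L-V)f_2<0$. The added term satisfies (4) strictly, so $F_{f_2}(0),F_{f_2}(1)>0$.

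Both $F_u$ and $F_{f_2}$ are continuous, because $u$ and $f_2$ are Lipschitz. Hence $F_{f_2}>0$ near $0$ and $1$. On the rest of $[0,1]$, the interior condition bounds $F_u$ away from zero. For small $\eta''>0$, we conclude that
$$F_{u+\eta''f_2}\ge F_u+\eta''F_{f_2}\ge0\quad\text{on }[0,1].$$
After normalization, $u+\eta''f_2$ is an admissible density with cost below $V$. This proves the claim. The same construction applies to the left tail.

*Necessity in (a).* Take $L=\rho$, so that $V=1$ and $\phi=r_+$. If $r_+$ is negative somewhere, it is negative on an interval by right-continuity. The claim gives an admissible $Z$ with $\mathbb E\rho(Z)<1$.

The convex function $c\mapsto\mathbb E\rho(\Lambda+c)$ has derivative $\lambda_+\mathbb P[\Lambda>0]-\lambda_-\mathbb P[\Lambda<0]=0$ at $c=0$. Every shift of $\Lambda$ thus has cost at least $1$, so $\Lambda$ is not universally optimal. The case of $r_-$ is symmetric.

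*Part (b).* By symmetry, consider $K_+$. Let $b_\pm=1/\lambda_\pm$ and $L(z)=(z-b_++b_-)^2$. Both conditional costs equal $V=b_+^2+b_-^2=\operatorname{Var}\Lambda$. For $\operatorname{Re}s>\lambda_+$,
$$(1-\hat K_+(s))\,\hat\phi(s)=\frac{2(b_+s-1)(b_-s+1)}{s^3}.\tag{9}$$
The only real zero of $1-\hat K_+$ is the simple zero $\lambda_+$. So (9) continues $\hat\phi$ analytically to every real $s>0$.

Suppose $\phi\ge0$ almost everywhere. The Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite [18, Ch. II, Thm. 5b]. Hence $\hat\phi$ converges, and (9) holds, throughout $\operatorname{Re}s>0$. At a non-real solution of $\hat K_+(s)=1$, the left side of (9) vanishes and the right side does not, a contradiction. The claim now gives an admissible $Z$ with $\operatorname{Var}Z\le\mathbb EL(Z)<\operatorname{Var}\Lambda$. ∎

## Appendix B: Proof of Theorem 2

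Constants in this proof depend only on $P$ and $\beta$.

*The interior condition.* Let $m_\pm=\mathbb ED_\pm\in(0,1]$. By (3), $\lambda_\pm=\varepsilon/m_\pm+O(\varepsilon^2)$. Put $A_Q(y)=e^\varepsilon\mathbb E_Qu(y-X)-1$, so that $A_Q(0),A_Q(1)\ge0$. Using $\mathbb E_QX\le m_-$ and $1-\mathbb E_QX\le m_+$, we get
$$A_Q(0)+A_Q(1)=\varepsilon\Big(2-\frac{\mathbb E_QX}{m_-}-\frac{1-\mathbb E_QX}{m_+}\Big)+O(\varepsilon^2)\ge\varepsilon(m_++m_--1)-O(\varepsilon^2).$$

As a distribution, $-u''$ equals $(\lambda_++\lambda_-)\delta_0$ plus a function bounded by $O(\varepsilon^2)$. The Green function of $[0,1]$ is $\min\{x,y\}(1-\max\{x,y\})$. It is at least $x(1-x)y(1-y)$, and its integral over $x$ is $y(1-y)/2$. Comparing $A_Q$ with its chord therefore gives
$$\frac{A_Q(y)}{y(1-y)}\ge\varepsilon\big(m_++m_--1+2\,\mathbb E_Q[X(1-X)]\big)-O(\varepsilon^2).$$
If $\beta>0$, then $m_++m_--1=\max_Q\mathbb E_QX-\min_Q\mathbb E_QX>0$. If $\beta=0$, this difference is zero, but $Q=P$ and $\mathbb E_P[X(1-X)]>0$. In both cases the interior condition holds for small $\varepsilon$.

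*Part (a).* Cramér's condition implies $\sup_{|\omega|\ge d}|\mathbb Ee^{i\omega D}|<1$ for every $d>0$. The function $1-\mathbb Ee^{-sD}$ has a simple zero at $0$ and a bounded derivative on $|\operatorname{Re}s|\le1$. Hence there are $\gamma\in(0,1)$ and $c>0$ such that, in the strip $|\operatorname{Re}s|\le\gamma$, it has no other zero and has modulus at least $2c$ for $|s|\ge\gamma/2$.

For small $\varepsilon$, we then have $\lambda<\gamma/2$, and $|1-\hat K(s)|\ge c$ in the strip for $|s|\ge\gamma/2$. By Rouché's theorem, $\lambda$ is the only zero of $1-\hat K$ in the strip. By (7) and the maximum principle, $1/\hat k$ is analytic in the strip and bounded there by $C(1+|s|)$. Moreover, $1/\hat k(0)=\lambda/(e^\varepsilon-1)\ge1/2$.

For $\eta\in(0,1]$, Laplace inversion gives
$$\frac1\eta\int_{t-\eta}^tr=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}\frac{e^{st}}{s^2\hat k(s)}\,\frac{1-e^{-\eta s}}{\eta s}\,ds .$$
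The integrand is $O(|s|^{-2})$, so we may move the contour to $\operatorname{Re}s=-\gamma$. The residue at $0$ is $(t-\eta/2)/\hat k(0)+(1/\hat k)'(0)$, which is at least $t/2-C$ by Cauchy's estimate. Therefore,
$$\frac1\eta\int_{t-\eta}^tr\ge\frac t2-C-\frac{Ce^{-\gamma t}}\eta .$$

The definition of $r$ gives $r(t)\ge r(t-v)-\lambda vU(t)$ for $v\ge0$. Also, $U(t)\le e^{\gamma t}/(1-\hat K(\gamma))\le e^{\gamma t}/c$. Choosing $\eta=e^{-\gamma t}$ yields $r(t)\ge t/2-C'$, with $C'$ independent of $\varepsilon$.

For $t\le2C'$, we have $r(t)\ge(1-\lambda t)U(t)\ge0$ once $\varepsilon$ is small. Thus $r\ge0$, and Theorem 1(a) applies.

*Part (b).* If Cramér's condition fails for $D$, there are $\omega_j\to\infty$ and $\vartheta\in\mathbb R$ with $\mathbb Ee^{i\omega_jD}\to e^{i\vartheta}$. Then $e^{i\omega_jD}\to e^{i\vartheta}$ in $L^2$. After passing to a subsequence, the differences $\omega_j'=\omega_{j+1}-\omega_j$ tend to infinity, and $e^{i\omega_j'D}\to1$ in $L^2$.

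Hence $\hat K(s+i\omega'_j)\to\hat K(s)$ locally uniformly. By Hurwitz's theorem, $\hat K=1$ has solutions $\lambda+i\omega_j'+o(1)$, and Theorem 1(b) applies. ∎

## Appendix C: Proof of Theorem 3

Here $K=e^\varepsilon\mathbf 1_{[\tau,1]}\,dx+\kappa\delta_1$, so
$$\hat K(s)=H(s)+\kappa e^{-s},\qquad H(s)=e^\varepsilon\,\frac{e^{-\tau s}-e^{-s}}s .$$

For $y,t\in(0,1)$ and $Q\in\mathcal B$, we have $Q[|y-X|\le t]\ge(t-\tau)_+=\mathbb P[D\le t]$. The left side equals $1$ when $t\ge\max\{y,1-y\}$. Integrating against $\lambda e^{-\lambda t}dt$ shows that $\mathbb E_Qu(y-X)-e^{-\varepsilon}$ has a positive lower bound independent of $Q$. Thus the interior condition holds.

*Part (b).* As $j\to\infty$, $\hat K(s+2\pi ij)\to\kappa e^{-s}$ locally uniformly. By Hurwitz's theorem, $\hat K=1$ has solutions $\log\kappa+2\pi ij+o(1)$. Since $\kappa>1$, Theorem 1(b) applies.

*Part (a).* Now $\tau\le\kappa\le1/4$. We prove $r\ge0$ in three steps.

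**Step 1: Reduction to a convolution bound.** We have $k(t)=e^{\lambda t}$ on $[0,\tau]$, and
$$k(t)=\frac{e^\varepsilon}\lambda\big(1-e^{-\lambda(1-t)}\big)+\kappa e^{-\lambda(1-t)}\quad\text{on }[\tau,1).$$
Thus $k(\tau)=e^{\lambda\tau}>\kappa$ is a convex combination of $e^\varepsilon/\lambda$ and $\kappa$. It follows that $k$ decreases on $[\tau,1)$, and that
$$\lambda e^{\lambda\tau}\le e^\varepsilon,\qquad\lambda\tau\le\kappa.\tag{10}$$

Let $n(t)=(e^{\lambda\tau}-e^{\lambda t})\mathbf 1_{[0,\tau]}(t)$. Then $k+n$ is nonincreasing, so $e^{-\lambda\tau}(k+n)$ is the tail function of a probability measure $\nu$ on $(0,1]$. The nonnegative measure $S=e^{-\lambda\tau}\sum_{j\ge0}\nu^{*j}$ satisfies $S*(k+n)=1$ on $[0,\infty)$.

Let $R=dr$, including the atom at zero. By (7), $k*R=1$ on $[0,\infty)$, and hence
$$r=S*(k+n)*R=S*(1+n*R).$$
If $\tau=0$, then $n=0$ and we are done. Otherwise, write $R=R_0+\xi(t)\,dt$, where $R_0=\sum_{j\ge0}\kappa^j\delta_j$ is the singular part. Since $n*R_0\ge0$, it suffices to prove $|n*\xi|\le1$.

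By (10), $\|n\|_1\le\tau/8$ and $n(0)\le1/4$. As $n$ is monotone, this gives
$$|\hat n(s)|\le\min\Big\{\frac\tau8,\frac1{2|s|}\Big\}\qquad(\operatorname{Re}s>0).\tag{11}$$
On $[0,\tau)$ we have $\xi=-\lambda$, so $|(n*\xi)(t)|\le\lambda\tau/8<1$ for $t\le\tau$. It remains to treat $t>\tau$.

**Step 2: $\hat R$ has positive real part.** We have $\hat R=1/(s\hat k)=1/(1-\hat\mu)$, where $\mu=-dk$ on $(0,\infty)$ has total mass one. Explicitly, $\mu=\kappa\delta_1+\mu_1-\mu_0$. Here $\mu_0$ has density $\lambda e^{\lambda t}$ on $[0,\tau]$, and $\mu_1$ has density $(e^\varepsilon-\lambda\kappa)e^{-\lambda(1-t)}$ on $[\tau,1]$.

Fix $\omega\neq0$ and put $\zeta=\sin(\omega\tau)/(\omega\tau)\in[-1/\pi,1]$. By (10),
$$\int(1-\cos\omega t)\,\mu_0(dt)\le\tfrac14(1-\zeta).$$

The measure $\mu_1$ has mass at least $3/4$ and an increasing density with slope at most $\lambda e^\varepsilon$. It is therefore a mixture of uniform distributions on intervals $[v,1]$. Those of length less than $2\tau$ carry mass at most $2\lambda e^\varepsilon\tau^2\le1/8$. On each remaining interval, the mean of $\cos\omega t$ is at most
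$$\sup_{x\ge|\omega|\tau}\frac{|\sin x|}x\le\max\{\zeta,1/\pi\}.$$
Consequently,
$$\operatorname{Re}(1-\hat\mu(i\omega))=\int(1-\cos\omega t)\,\mu(dt)\ge\tfrac58\big(1-\max\{\zeta,1/\pi\}\big)-\tfrac14(1-\zeta)\ge0 .$$

The function $\operatorname{Re}(1-\hat\mu)$ is bounded and harmonic on the right half-plane, is continuous up to the boundary, and tends to $1$ as $s\to+\infty$. By the maximum principle it is positive for $\operatorname{Re}s>0$. Hence $\hat R$ continues analytically to this half-plane with positive real part. The same holds for $\hat R_0=1/(1-\kappa e^{-s})$.

**Step 3: Fourier estimate.** With $B=1-\kappa e^{-s}$, we have
$$\hat\xi=\hat R-\hat R_0=\frac{H/B-\lambda/s}{B-H}.$$
Let $s=\sigma+i\omega$ with $\sigma>0$, and put $v=\tau|\omega|$. Then $|B|\ge3/4$, $|H|\le1/(2v)$ and $|\lambda/s|\le1/(4v)$. Therefore,
$$|\hat\xi(s)|\le\frac{11}{9v-6}\qquad(v\ge1).\tag{12}$$

Together with Step 2, this shows that $\hat\xi$ is bounded and in the Hardy space $H^2$ on each half-plane $\operatorname{Re}s>\sigma>0$. By the Paley–Wiener theorem, $e^{-\sigma t}\xi(t)$ is square integrable with Fourier transform $\hat\xi(\sigma+i\omega)$. Its even extension has transform $2\operatorname{Re}\hat\xi(\sigma+i\omega)$.

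For $t>\tau$, convolution with $n$ involves only positive arguments, so we may use this even extension. This gives
$$e^{-\sigma t}|(n*\xi)(t)|\le\frac1\pi\int_{\mathbb R}|\hat n(\sigma+i\omega)|\,|\operatorname{Re}\hat\xi(\sigma+i\omega)|\,d\omega .$$
By (11) and (12), the range $v\ge1$ contributes at most
$$\frac2\pi\int_1^\infty\min\Big\{\frac18,\frac1{2v}\Big\}\frac{11\,dv}{9v-6}=\frac2\pi\Big(\frac{11}{72}\log10+\frac{11}{12}\log\frac65\Big)<0.34 .$$

For $v\le1$, use $|\operatorname{Re}\hat\xi|\le w:=\operatorname{Re}(\hat R+\hat R_0)$. The function $w$ is positive and harmonic, and it is bounded on $\operatorname{Re}s\ge\sigma$. The Poisson formula gives
$$w(\sigma+1/\tau)\ge\frac\tau{2\pi}\int_{|\omega|\le1/\tau}w(\sigma+i\omega)\,d\omega .$$
By (11), this range thus contributes at most $w(\sigma+1/\tau)/4$. For real $s\ge1/\tau\ge4$, we have $\hat K(s)\le\kappa(e^{-1}+e^{-4})<1/10$. Hence $\hat R(s)$ and $\hat R_0(s)$ are at most $10/9$, and the contribution is at most $5/9$.

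Letting $\sigma\to0$ gives $|(n*\xi)(t)|\le0.34+5/9<1$. Therefore $r\ge0$, and Theorem 1(a) applies. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Let $Z$ be admissible and centered, with variance $\sigma^2<\infty$. Take $x=0$ and $g=\mathbf 1_{[-2\sigma,2\sigma]}$ in (1). Chebyshev's inequality gives
$$\tfrac34e^{-\varepsilon}\le\mathbb P_Q[|X+Z|\le2\sigma]\qquad\text{for all }Q\in\mathcal B.\tag{13}$$
For $Q=P$, the right side is at most $4p_1\sigma$, so $\sigma\gtrsim e^{-\varepsilon}$.

If $\tau>0$, let $d=\tau/(2p_1)$ and $Q=P(\,\cdot\mid X>d)$. This distribution lies in $\mathcal B$ and has density at most $2p_1$. If $\sigma\le d/4$, the event in (13) requires $Z\le-d/2$. Conditioning on $Z$, its probability is at most $(4\sigma^2/d^2)\cdot8p_1\sigma$, and so $\sigma^3\gtrsim\tau^2e^{-\varepsilon}$. If $\sigma>d/4$, the same bound follows from $\sigma\gtrsim e^{-\varepsilon}$. Together, these give $\sigma^2\gtrsim e^{-2\varepsilon}(1+\kappa)^{4/3}$.

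*Upper bound.* For $\Delta>0$ and $\varepsilon'\ge1$, put $\gamma=e^{-\varepsilon'/3}$ and consider the staircase density [3]
$$f(z)\propto\exp\big(-\varepsilon'\lceil|z|/\Delta-\gamma\rceil\big).$$
It satisfies $f(z')\ge e^{-\varepsilon'}f(z)$ whenever $|z-z'|\le\Delta$. Its variance is at most
$$\gamma^2\Delta^2+\frac{\Delta^2}\gamma\sum_{j\ge1}(j+1)^2e^{-j\varepsilon'}=O(\Delta^2e^{-2\varepsilon'/3}).$$

Choose $e^{\varepsilon'}=\kappa+e$ and $\Delta=(2\kappa+e)e^{-\varepsilon}/p_0$. If $\Delta\le1$, then for all $x\in[0,1]$ and $Q\in\mathcal B$,
$$Q[|X-x|\le\Delta]\ge p_0\Delta-\tau=e^{\varepsilon'-\varepsilon}.$$
Hence $\mathbb E_Qf(y-X)\ge e^{-\varepsilon}f(y-x)$. So $f$ is admissible, with variance $O(e^{-2\varepsilon}(1+\kappa)^{4/3})$.

If $\Delta>1$, use the staircase with width $1$ and parameter $\varepsilon$. It satisfies $\varepsilon$-LDP and is therefore admissible. Its variance is $O(e^{-2\varepsilon/3})=O(\Delta^{4/3}e^{-2\varepsilon/3})$, which is the same bound.

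*Laplace noise.* Each edge variable is at least $\tau/p_1$. It consists of an atom of mass $\tau$ at $1$ and a density bounded by $p_1$. With $x=\lambda\tau/p_1\le\lambda$, equation (3) gives $1\le\kappa e^{-x}(1+1/x)$. Thus $x\le\max\{1,\log2\kappa\}$. For $2\kappa\ge e$, every admissible Laplace noise therefore has variance at least
$$\frac{2\kappa^2e^{-2\varepsilon}}{p_1^2\log^2(2\kappa)}.$$
Dividing by the upper bound above completes the proof. ∎

## Appendix E: Proof of Theorem 5

Rescale so that $\mathcal X=\{0,\dots,N-1\}$. The rates exist because $\mathbb P[D_\pm=0]\le1-p_{\min}<e^{-\varepsilon}$. In the new units, put $q_\pm=e^{-\lambda_\pm}$ and $c_\pm=q_\pm/(1-q_\pm)$. By (3) and the assumption on $\varepsilon$,
$$(1-q_\pm)\,\mathbb P[D_\pm>0]\le\mathbb E\big[1-q_\pm^{D_\pm}\big]=1-e^{-\varepsilon}\le Q(x)\tag{14}$$
for all $Q\in\mathcal B$ and $x\in\mathcal X$.

*Admissibility.* The outputs $y\le0$ and $y\ge N-1$ are covered by (4). At an integer $0<y<N-1$, the second difference of $y\mapsto\mathbb E_Qu(y-X)$ is at most
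$$(1-q_+)\big[(1-q_+)Q[X<y]-Q(y)\big]+(1-q_-)\big[(1-q_-)Q[X>y]-Q(y)\big].$$
This is nonpositive by (14), since $Q[X<y]\le\mathbb P[D_+>0]$ and $Q[X>y]\le\mathbb P[D_->0]$. The sequence is therefore concave on $\mathcal X$. It is at least $e^{-\varepsilon}$ at both endpoints, hence on all of $\mathcal X$. So $\Gamma$ is admissible.

*A discrete certificate.* For either sign, let $k_j=\sum_{i>j}q^{i-j}K(i)$ for $j\ge0$. For $1\le j\le N-1$, (14) gives
$$k_{j-1}-k_j=qK(j)-(1-q)k_j\ge qe^\varepsilon\big(\mathbb P[D=j]-(1-q)\mathbb P[D>0]\big)\ge0 .$$
Thus $k/k_0$ is the tail sequence of a distribution on the positive integers. Let $R$ be its renewal sequence divided by $k_0$. Then $0\le R_j\le1/k_0$ and $k*R=1$ on the nonnegative integers. The sequence $r_t=\sum_{j\le t}R_j$ is nonnegative and grows at most linearly.

The generating functions satisfy $k(z)=(1-K(z))/(1-z/q)$, so
$$(1-K(z))\,r(z)=\frac{1-z/q}{(1-z)^2}.$$
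Comparing coefficients gives $r_t-(K*r)_t=(1-t/c)\mathbf 1\{t\ge0\}$.

Now let $W$ be any integrable integer-valued variable satisfying (2). Using shifts of $r$ as test functions yields
$$c_\pm\,\mathbb P[\pm W\ge j]\le\mathbb E(\pm W-j)_+\qquad(j\in\mathbb Z).$$
Since $\mathbb E(\pm W)_+=\mathbb E(\pm W-1)_++\mathbb P[\pm W\ge1]$, it follows that
$$\mathbb E(W-1)_+\ge q_+\,\mathbb EW_+,\qquad\frac{\mathbb EW_+}{c_+}+\frac{\mathbb E(-W)_+}{1+c_-}\ge\mathbb P[W\ge0]+\mathbb P[W\le-1]=1.\tag{15}$$

*Arbitrary noise.* Let $Z$ be integrable and admissible, shifted so that $\mathbb EZ=\mathbb E\Gamma$. For real $a$, put $W=\lfloor Z-a+T\rfloor$, with $T$ independent and uniform on $[0,1)$. Then $W$ satisfies (2), because $D_\pm$ are integer-valued. This rounding preserves expectations of functions that are linear between consecutive integers. Hence (15) becomes
$$\mathbb E(Z-a-1)_+\ge q_+\,\mathbb E(Z-a)_+,\qquad\frac{\mathbb E(Z-a)_+}{c_+}+\frac{\mathbb E(a-Z)_+}{1+c_-}\ge1 .$$

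For $Z=\Gamma$, the first inequality is an equality for all $a\ge0$. The second is an equality at $a=0$ and $a=1$ by the memoryless property, and so on all of $[0,1]$ by linearity.

Since $\mathbb E(a-Z)_+=\mathbb E(Z-a)_++a-\mathbb E\Gamma$, the second inequality gives $\mathbb E(Z-a)_+\ge\mathbb E(\Gamma-a)_+$ for $a\in[0,1]$. The first extends this to every $a\ge0$. Exchanging the signs gives $\mathbb E(-Z-a)_+\ge\mathbb E(-\Gamma-a)_+$ for $a\ge0$. As in Appendix A, these inequalities imply that $\Gamma$ is universally optimal. ∎
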